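# The Asymmetric Traveling Salesman Problem with Submodular Rewards and Travel Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of finding a tour of maximum reward within a travel budget on a complete directed graph. The reward is a monotone submodular function of the arcs with curvature $\kappa$, and the costs satisfy the triangle inequality but need not be symmetric. For every fixed $\varepsilon>0$ and every feasible budget, we give a randomized polynomial-time algorithm that earns a $\frac{1}{2+\kappa}-\varepsilon$ fraction of the optimal reward in expectation and exceeds the budget by a factor depending only on $\varepsilon$. If the budget is at least 16 times the cost of a cheapest tour, a constant fraction of the reward can be earned within the budget. To our knowledge, these are the first constant-factor guarantees for asymmetric costs. The main tool is a theorem about cuts. If the edges of a graph are sampled independently and every cut has expected size at least one, then the sample can be pruned so that every cut is at most $O(1/\varepsilon)$ times its expected size, while each sampled edge survives with probability at least $1-\varepsilon$.

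## I. Introduction

The asymmetric traveling salesman problem (ATSP) asks for a cheapest tour through all vertices of a directed graph. In [2], Asadpour et al. obtained an $O(\log n/\log\log n)$ approximation on $n$ vertices. Svensson, Tarnawski and Végh [3] gave the first constant factor, and Vygen [4] has brought it below 15. In this paper we consider tours that must be both cheap and informative.

A robot that monitors an environment takes measurements as it moves, and measurements along nearby routes overlap. The reward of a tour is therefore naturally a submodular function of its edges. Jawaid and Smith [1] introduced the problem of maximizing such a reward over tours. They showed that the greedy algorithm achieves $\frac1{2+\kappa}$ on undirected graphs and $\frac1{3+\kappa}$ on directed graphs. Local search achieves $\frac13-\varepsilon$ on directed graphs [5], [6]. These bounds ignore travel costs. The budgeted problem is stated in [1] but not analyzed. The bounds given there for reward minus cost lose an additive term proportional to $n$ times the largest edge cost.

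If a route may skip vertices, the budgeted problem is submodular orienteering. It has a logarithmic approximation in quasi-polynomial time [7] and, by recent work, in polynomial time [8]. Constant factors in both reward and cost are impossible unless NP has randomized quasi-polynomial-time algorithms [7], [9]. We show that this obstacle disappears when every vertex must be visited.

The difficulty lies in asymmetric costs, such as those caused by wind or currents. With symmetric costs, a rewarding edge can be traversed and then retraced. With asymmetric costs, a set of cheap arcs may be very expensive to complete to a tour. Completion is cheap if the set is *thin*, meaning that it crosses no cut much more often than a fractional tour does [2]. Independent sampling preserves submodular reward, but it is thin only up to a factor $O(\log n/\log\log n)$, which is tight on the complete graph.

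Much is known about thin spanning trees [10], and a proof of the strong thin tree conjecture has been announced [11]. Those statements supply one thin tree, whereas we need to retain most of a given random sample. In the terminology of [13], we need a contention resolution scheme for the family of all cuts. For a laminar family of cuts, such schemes are available and are applied to thin forests in [12].

*Contributions:* Let the reward be monotone submodular with curvature $\kappa$, and let $B$ be a feasible budget. The algorithms below are randomized and run in polynomial time for fixed $\varepsilon$. Cost bounds hold always, and reward bounds hold in expectation.

1. Under the directed triangle inequality, we find a tour of cost $O(\varepsilon^{-6})B$ with a $\frac1{2+\kappa}-\varepsilon$ fraction of the best reward available within the budget (Theorem V.3). The ratio $\frac13-\varepsilon$ of [5] therefore survives the addition of costs, up to a constant factor in the budget.
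2. If in addition $B$ is at least 16 times the minimum tour cost, we obtain a constant-factor approximation that respects the budget (Theorem VII.1).
3. For closed walks through all vertices, with arbitrary nonnegative costs, we earn a $1-\varepsilon$ fraction of the optimum at cost $O(\log\frac1\varepsilon)B$. This order is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem VI.1).

All three rest on the existence of a contention resolution scheme for all cuts (Theorem IV.1), whose proof does not use [10] or [11]. The constants are large and have not been optimized.

*Organization:* Section II collects background, and Section III defines the problem. Section IV proves the theorem on cuts. Section V presents and analyzes the tour algorithm. Section VI treats closed walks, and Section VII treats strict budgets and reward minus cost.

## II. Preliminaries

### A. Submodularity

A *reward* on a finite set $I$ is a monotone submodular function $g:2^I\to\mathbb R_{\ge0}$ with $g(\emptyset)=0$, given by a value oracle. Write $g(i\mid A)=g(A\cup\{i\})-g(A)$. The *curvature* is the least $\kappa\in[0,1]$ such that $g(i\mid A)\ge(1-\kappa)g(\{i\})$ whenever $i\notin A$. It can be computed with $O(|I|)$ oracle calls.

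Fix an order on a set $R\subseteq I$, and let $w_i$ be the marginal value of $i\in R$ given its predecessors. By submodularity,
$$
g(A)\ge\sum_{i\in A}w_i\quad\text{for all }A\subseteq R,\qquad\text{with equality for }A=R. \tag{1}
$$
In particular, if a random subset $A$ of a fixed set $R$ contains each element with probability at least $q$, then $\mathbb E\,g(A)\ge q\,g(R)$.

For $y\in[0,1]^I$, we write $R\sim y$ if $R$ contains each $i$ independently with probability $y_i$. The *multilinear extension* is $\hat g(y)=\mathbb E_{R\sim y}\,g(R)$.

### B. Cuts and Circulations

A *cut* is a set $\emptyset\ne U\subsetneq V$. The arcs leaving and entering $U$ are $\delta^+(U)$ and $\delta^-(U)$, and $\delta(U)$ is the set of all arcs or edges that cross it. A *circulation* is a nonnegative vector on the arcs with equal inflow and outflow at every vertex. We identify integral circulations with multisets of arcs. A *tour* is a directed Hamiltonian cycle.

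**Lemma II.1** (Hoffman; see [16]). *Given arc bounds $0\le l\le u$, a circulation between $l$ and $u$ exists if and only if $l(\delta^-(U))\le u(\delta^+(U))$ for every cut $U$.*

We also use the fact that a feasible, bounded minimum-cost circulation problem with integral bounds has an integral optimum, computable in polynomial time [16].

### C. Approximations

**Lemma II.2** (Vygen [4]). *In a strongly connected digraph with nonnegative costs, one can find in polynomial time a closed walk through all vertices whose cost is at most $14.9$ times the minimum.*

The continuous greedy algorithm, stopped at time $\sigma$, achieves the factor $1-e^{-\sigma}$ up to an arbitrarily small error. We need only the following consequence.

**Lemma II.3** ([14], [15]). *Fix $\sigma\in(0,1)$. Let $\mathcal Y\subseteq[0,1]^I$ be a down-closed polytope that contains the unit vectors and admits polynomial-time linear optimization. For any reward $g$, a randomized polynomial-time algorithm finds $y\in\sigma\mathcal Y$ with*
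$$
\mathbb E\,\hat g(y)\ge\sigma(1-\sigma)\max\{g(A):\mathbf 1_A\in\mathcal Y\}.
$$

### D. Removing Elements from a Sample

A *selection* assigns to each $R\subseteq I$ a subset $S=S(R)\subseteq R$. For $R\sim y$, it has *rejection rate* $\alpha$ if $\Pr[i\in R\setminus S]\le\alpha y_i$ for every $i$. Our selections need not have the monotonicity property used in [13], so we bound the lost reward directly.

**Lemma II.4.** *Let $g$ be a reward, let $R\sim y$, and let $S$ have rejection rate $\alpha$. Define $w_i$ as in (1), using a uniformly random order of $R$. Then*
$$
\mathbb E\sum_{i\in R\setminus S}w_i\le\sqrt{2\alpha}\;\hat g(y).
$$

*Proof.* Generate the order from independent uniform labels $t_j\in[0,1]$. Fix $i$ with $y_i>0$ and condition on $i\in R$. Let $R_t=\{j\in R\setminus\{i\}:t_j<t\}$. For $h\ge0$, let $\theta_h$ be the length of the initial interval of those $t\in[0,1]$ with $g(i\mid R_t)>h$. Put $\psi(t)=\Pr[g(i\mid R_t)>h]$ for $t\le1$, and $\psi(t)=0$ for $t>1$.

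For $s+t\le1$, the set $R_{s+t}$ stochastically contains the union of independent copies of $R_s$ and $R_t$. Submodularity therefore gives $\psi(s+t)\le\psi(s)\psi(t)$, and this is trivial for $s+t>1$. Hence
$$
\mathbb E\,\theta_h^2=2\int_0^\infty t\psi(t)\,dt=2\int_0^\infty\!\!\int_0^\infty\psi(s+t)\,ds\,dt\le2(\mathbb E\,\theta_h)^2 .
$$
Given $R$ and all labels other than $t_i$, the event $w_i>h$ has probability $\theta_h$. By Cauchy–Schwarz,
$$
\mathbb E[w_i\mathbf 1_{i\notin S}]=\int_0^\infty\mathbb E[\theta_h\mathbf 1_{i\notin S}]\,dh\le\sqrt{2\alpha}\int_0^\infty\mathbb E\,\theta_h\,dh=\sqrt{2\alpha}\;\mathbb E\,w_i .
$$
Multiply by $y_i$, sum over $i$, and use the equality in (1). ∎

## III. Problem Formulation

We are given a complete digraph $G=(V,E)$ on $n\ge3$ vertices and a reward $f$ on $E$ with curvature $\kappa$. The costs $c\ge0$ satisfy $c(u,w)\le c(u,v)+c(v,w)$. Let $\tau$ be the minimum cost of a tour. We are also given a budget $B>0$ that is *feasible*, meaning $B\ge\tau$. The benchmark is
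$$
\mathrm{OPT}=\max\{f(H):H\text{ is a tour and }c(H)\le B\}. \tag{2}
$$
Problem (2) contains both the minimization and the maximization versions of the ATSP. Both are APX-hard [24], so one must expect constant losses in both cost and reward.

## IV. Thin Subsets of a Random Sample

Directions play no role in this section.

**Theorem IV.1.** *Let $x\ge0$ be edge weights of a graph on $V$ with $x(\delta(U))\ge1$ for every cut $U$. Let $\{u_i,v_i\}$, $i\in I$, be a finite family of pairs of distinct vertices, and let $I_U$ index the pairs separated by $U$. Suppose $y\in[0,1]^I$ satisfies $y(I_U)\le x(\delta(U))$ for every cut $U$. Then for every $\varepsilon\in(0,1]$ there is a selection $S$ from $R\sim y$, with rejection rate $\varepsilon$, such that always*
$$
|S\cap I_U|\le\frac{10^6}{\varepsilon}\,x(\delta(U))\qquad\text{for every cut }U.
$$

The statement in the abstract is the case in which the pairs are the edges and $y=x$.

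By duality, it is enough to handle one weighted combination of cuts at a time, and such a combination defines a metric on $V$. We build a short tree in this metric, together with a sparse set of special points. Every pair is either close in the tree or has both ends close to special points. Pairs of the first kind are routed in the tree. Pairs of the second kind are moved to the special points, where a spectral argument applies.

### A. A Short Tree with Priced Points

Let $X$ be a normed space. A *tree in $X$* is a finite tree $T$, whose edges are real intervals, together with a map $\phi:T\to X$ that is 1-Lipschitz for the path metric $d_T$. Points of $T$ may lie inside edges. We write $|p-q|=\|\phi(p)-\phi(q)\|$, so that $|p-q|\le d_T(p,q)$. The tree *contains* $V\subseteq X$ if each $v\in V$ is identified with a point of $T$ that maps to $v$. Set $C=1024$.

**Lemma IV.2.** *Let $V\subseteq X$ be finite, with $|V|\ge2$ and minimum spanning tree length $\Lambda$. There is a tree $T$ in $X$ that contains $V$ and has length at most $2\Lambda$, and there are finitely supported prices $\pi:T\to\mathbb R_{\ge0}$ of total at most $2\Lambda$, with the following property. For all distinct $u,v\in V$ and all $s\ge|u-v|$, either*

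*(a) $d_T(u,v)\le Cs$, or*

*(b) each of $u$ and $v$ is within $d_T$-distance $Cs$ of a point of price at least $s$.*

The point is that one bound on the prices serves all scales $s$. Paying for all scales from the length of one tree is an idea familiar from Jones's traveling salesman theorem [17] and from light spanners [18].

*Proof.* Start with a minimum spanning tree $T$, a root $o\in V$, and zero prices. We maintain a closed subtree $Q\ni o$, called the *core*, which initially equals $T$. Let $r_0$ be the least distance between two points of $V$. We perform rounds at the scales $r=r_0,32r_0,32^2r_0,\dots$. At the start of round $r$, every point of $V$ will be within $d_T$-distance $r$ of $Q$. Each round uses its own set of *marks*, while prices accumulate over rounds.

*Trimming.* A round begins by replacing $Q$ with the set consisting of $o$ and those points of $Q$ that have a descendant in $Q$ at distance at least $r$. Every point of $V$ is now within $2r$ of $Q$. If $Q=\{o\}$, the construction stops.

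Otherwise, let $Q$ have $m\ge1$ leaves other than $o$. Disjoint paths of length $r$ have just been removed below these leaves, so the core has lost length at least $mr$. Mark the root, the leaves and the branch points of $Q$, and raise the price of each by $r$. There are at most $2m$ such points.

*Swapping.* An ordered pair $(p,q)$ of points of $Q$ admits an *$h$-swap* if

- $|p-q|\le h$, and
- the path from $p$ to $q$ in $Q$ begins with a segment $[p,p']$ of length $2h$ that has no mark in its interior.

The swap detaches this segment from $p'$, so that it ends in a new copy $p''$ of $p'$ and hangs from $p$. It then joins $p$ to $q$ by a new edge of length $h$, mapped affinely into $X$. The new edge enters the core and $(p,p'']$ leaves it. We mark $p,q,p'$ and raise the prices of $p,q,p',p''$ by $r$.

After a swap, $T$ is still a tree. The interior of the segment contained neither $o$ nor a branch point of $Q$. Hence $Q$ is still a subtree containing $o$, and its leaves and branch points are still marked. No mark leaves the core during the swaps.

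After trimming, the round performs $5r$-swaps until none is possible (phase one). It then performs $15r$-swaps until none is possible (phase two).

For $v\in V$, let $\bar v$ be its nearest core point just after trimming. Segments outside the core are never cut, so $v$ stays within $2r$ of $\bar v$. If $\bar v$ leaves the core in an $h$-swap, it stays within $2h\le30r$ of the mark $p$. Thus $v$ ends the round within $32r$ of the core, as the next round requires.

*Length and prices.* An $h$-swap lengthens $T$ by $h$, shortens $Q$ by $h$, and adds at most $4r\le h$ to the prices. A trimming adds to the prices at most twice the length that it removes from $Q$. The core starts with length $\Lambda$, which gives both bounds. Every swap and every non-final trimming shortens $Q$ by at least $r_0$, so the construction terminates.

*The two alternatives.* Fix $u,v,s$, and choose the scale $r$ with $s\le r<32s$. If the construction stops in round $r$ or earlier, then $d_T(u,v)\le4r$ and (a) holds. So assume that round $r$ is completed.

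Call a vertex *served* if the current tree joins it to a point of price at least $r$ by a path of length at most $32r$. From round $r$ onward, a served vertex remains served. Indeed, if a swap breaks its path, then the initial part of that path ends at $p'$ or $p''$, and both have price at least $r$. For the same reason, a $u$–$v$ path of length at most $32r$ that is present in round $r$ either survives to the end or leaves both $u$ and $v$ served. Since $32r\le Cs$, it suffices to find such a path in round $r$, or to show that both vertices become served.

We have $|\bar u-\bar v|\le2r+s+2r\le5r$. Consider the end of phase one.

Suppose first that $\bar u$ and $\bar v$ are both in the core. Neither $(\bar u,\bar v)$ nor $(\bar v,\bar u)$ admits a $5r$-swap. So either $d_T(\bar u,\bar v)<10r$, which gives $d_T(u,v)\le14r$, or each of $\bar u,\bar v$ is within $10r$ of a mark, and both vertices are served.

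Otherwise, say $\bar v$ has left the core. It is within $10r$ of a mark $a$, so $v$ is served and $|\bar u-a|\le15r$. At the end of phase two, either $\bar u$ has left the core or $(\bar u,a)$ admits no $15r$-swap. In both cases some mark, possibly $a$, is within $d_T$-distance $30r$ of $\bar u$. Hence $u$ is served. ∎

### B. Two Selection Rules

The first rule is the usual top-down rule for routing in trees (see [13]).

**Lemma IV.3.** *Let $P_i$, $i\in I$, be paths in a finite tree, and let $k>0$. For an edge $t$, put $\lambda_t=\sum_{i:t\in P_i}y_i$. There is a selection from $R\sim y$, with rejection rate $2e^{-k}$, such that each edge $t$ lies on at most $2\lambda_t+2(k+1)$ selected paths.*

*Proof.* Root the tree, and suppose first that every path descends from its top vertex. Order the paths by nondecreasing depth of the top vertex. For $t\in P_i$, let $J_{i,t}$ index the earlier paths through $t$. Keep $i\in R$ if
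$$
|R\cap J_{i,t}|<2y(J_{i,t})+k\qquad\text{for all }t\in P_i .
$$
Considering the last kept path through $t$ shows that at most $2\lambda_t+k+1$ kept paths use $t$.

An earlier path through $t\in P_i$ contains all edges of $P_i$ above $t$. The sets $J_{i,t}$ are therefore prefixes of a single list. Along that list, the partial products of $\exp(\mathbf 1_{j\in R}-2y_j)$ form a nonnegative supermartingale, because $1+(e-1)y_j\le e^{2y_j}$. It reaches $e^k$ with probability at most $e^{-k}$, independently of whether $i\in R$.

In general, split each path into two descending paths, possibly trivial. Apply the rule to the first halves and to the second halves, and intersect the two selections. ∎

The second rule adapts the online form [20] of the barrier method of [19].

**Lemma IV.4.** *Let $\{a_i,b_i\}$, $i\in J$, be pairs of distinct points of a finite set with prices $\pi\ge0$. Let $y_i\in(0,1]$ and $0\le s_i\le\min\{\pi(a_i),\pi(b_i)\}$. There is a selection $S$ from $R\sim y$ with $\mathbb E\sum_{i\in R\setminus S}s_i\le2\sum_a\pi(a)$ such that, for every real function $\varphi$ on the points,*
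$$
\sum_{i\in S}|\varphi(a_i)-\varphi(b_i)|\le3\sum_{i\in J}y_i|\varphi(a_i)-\varphi(b_i)|. \tag{3}
$$

*Proof.* Let $\chi_i=\mathbf 1_{a_i}-\mathbf 1_{b_i}$ and $M=\sum_iy_i\chi_i\chi_i^\top$. We work on the span of the $\chi_i$, where $M$ is positive definite. Start with $Y_0=M$ and process $i=1,2,\dots$ in turn. Put $r_i=\chi_i^\top Y_{i-1}^{-1}\chi_i$. If $r_i>\frac12$, reject $i$ and set $Y_i=Y_{i-1}$. Otherwise keep $i$ if $i\in R$, and set
$$
Y_i=Y_{i-1}+\xi_i\chi_i\chi_i^\top,\qquad\xi_i=2y_i-\mathbf 1_{i\in R}.
$$
In this case $1+\xi_ir_i\ge\frac12$, so $Y_i$ is positive definite and
$$
Y_i^{-1}=Y_{i-1}^{-1}-\frac{\xi_i}{1+\xi_ir_i}\,Y_{i-1}^{-1}\chi_i\chi_i^\top Y_{i-1}^{-1}.
$$
The fraction is at least $\xi_i-\xi_i^2$, and $\mathbb E\,\xi_i=\mathbb E\,\xi_i^2=y_i$. Since $\xi_i$ is independent of $Y_{i-1}$, induction gives $\mathbb E\,Y_i^{-1}\preceq M^{-1}$. By Markov's inequality and the same independence,
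$$
\Pr[i\in R\setminus S]\le2y_i\,\chi_i^\top M^{-1}\chi_i .
$$
For $t\ge0$, let $M_t=\sum_{i:s_i>t}y_i\chi_i\chi_i^\top\preceq M$. Then
$$
\sum_{i:s_i>t}y_i\,\chi_i^\top M^{-1}\chi_i=\operatorname{tr}(M^{-1/2}M_tM^{-1/2})\le\operatorname{rank}M_t\le|\{a:\pi(a)>t\}| .
$$
Integrating over $t$ proves the bound on the expectation.

The last matrix $Y_i$ is positive definite, so $\sum_{i\in S}\chi_i\chi_i^\top\preceq3M$. This gives (3) when $\varphi$ takes values in $\{0,1\}$. Integrating over level sets gives (3) in general. ∎

### C. Combining the Rules

The duality step follows the use of element weights in [13] and of edge lengths in [21].

*Proof of Theorem IV.1.* Discard all indices with $y_i=0$. Put $\alpha=\varepsilon/2$ and $K=200C/\alpha$. A *fractional selection* assigns to each $R$ a vector $z(R)\in[0,1]^I$ supported on $R$. Let $\mathcal D$ be the set of vectors $(\beta,h)$ for which some fractional selection satisfies
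$$
y_i-\mathbb E\,z_i(R)\le\beta_i\quad\text{for all }i,\qquad\sum_{i\in I_U}z_i(R)\le h_U\quad\text{for all }R\text{ and all cuts }U.
$$
This is an upward-closed polyhedron in the nonnegative orthant. We claim that it contains the point $\beta=\alpha y$, $h_U=Kx(\delta(U))$. The theorem then follows with $S=\{i:z_i(R)\ge\frac12\}$, which has rejection rate $2\alpha=\varepsilon$ and cut factor $2K=800C/\varepsilon\le10^6/\varepsilon$.

Suppose the claim fails. Then there are multipliers $\omega,\mu\ge0$ with
$$
\inf_{(\beta,h)\in\mathcal D}(\omega\cdot\beta+\mu\cdot h)>\alpha W+KD,\qquad W=\sum_i\omega_iy_i,\quad D=\sum_U\mu_U\,x(\delta(U)). \tag{4}
$$
Increasing $\mu$ slightly preserves (4), so assume that $\mu>0$.

*The metric.* Let $X$ have one coordinate for each cut, with norm $\|\zeta\|=\sum_U\mu_U|\zeta_U|$. Identify $v\in V$ with the vector $(\mathbf 1_{v\in U})_U$. Then
$$
\sum_{e=uv}x_e|u-v|=D,\qquad\sum_iy_i|u_i-v_i|\le D.
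$$
Let $k_t$ be the number of components obtained by joining all pairs of vertices at distance at most $t$. If $k_t\ge2$, then each component is a cut, so the edges longer than $t$ have $x$-weight at least $k_t/2$. Consequently the minimum spanning tree length is
$$
\Lambda=\int_0^\infty(k_t-1)\,dt\le2D .
$$

*The selection.* Take $T$ and $\pi$ from Lemma IV.2. Set
$$
\eta=\frac{\alpha}{22C},\qquad k=\ln\frac8\alpha,\qquad s_i=|u_i-v_i|+\eta\omega_i,\qquad Z=\sum_iy_is_i\le D+\eta W.
$$
If (a) holds for $u_i,v_i,s_i$, put $a_i=b_i=u_i$. Otherwise let $a_i$ and $b_i$ be the priced points that (b) provides for $u_i$ and $v_i$. In both cases the tree paths from $u_i$ to $a_i$ and from $v_i$ to $b_i$ have length at most $Cs_i$, and $|a_i-b_i|\le(2C+1)s_i$. Subdivide $T$ so that all these points are vertices.

Apply Lemma IV.3 to each of the two families of paths, and apply Lemma IV.4 to the indices with $a_i\ne b_i$. Let $S$ consist of the elements of $R$ that none of the three rules rejects, and put $\beta_i=\Pr[i\in R\setminus S]$. Since $\omega_i\le s_i/\eta$ and the prices total at most $4D$,
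$$
\omega\cdot\beta\le4e^{-k}W+8D/\eta. \tag{5}
$$

*The cuts.* Let $\phi_U$ be the $U$-coordinate of $\phi$. For an edge $t$ of $T$, let $\Delta_U(t)$ be the absolute difference of $\phi_U$ between its ends, and let $\lambda_t$ be the total $y$-weight of the paths of both families through $t$. For $i\in I_U$ we have $|\phi_U(u_i)-\phi_U(v_i)|=1$. Apply the triangle inequality along the route from $u_i$ to $a_i$ in $T$, then directly to $b_i$, then to $v_i$ in $T$. Summing over $i\in S\cap I_U$ and using the two lemmas gives
$$
|S\cap I_U|\le h_U:=3\sum_iy_i|\phi_U(a_i)-\phi_U(b_i)|+\sum_t\bigl(2\lambda_t+4(k+1)\bigr)\Delta_U(t).
$$
The vector $h$ does not depend on $R$, so $(\beta,h)\in\mathcal D$. Moreover $\sum_U\mu_U\Delta_U(t)$ is at most the length of $t$, and $T$ has length at most $4D$. Therefore
$$
\mu\cdot h\le3(2C+1)Z+4CZ+16(k+1)D\le11CZ+16(k+1)D. \tag{6}
$$
Adding (5) and (6), and using $k+1\le8/\alpha$, we obtain
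$$
\omega\cdot\beta+\mu\cdot h\le\alpha W+\Bigl(\frac{176C}{\alpha}+11C+\frac{128}{\alpha}\Bigr)D\le\alpha W+KD.
$$
This contradicts (4). ∎

*Remark IV.5.* The hypothesis $x(\delta(U))\ge1$ was used only to bound $\Lambda$. This is where the requirement to visit every vertex separates our problem from orienteering. The selection itself is never computed by the algorithms below. Its existence bounds the value of a linear program.

## V. Circulation-Based Tour

### A. Rounding to a Circulation

Let $\mathcal P$ be the set of simple directed paths with between $1$ and $\ell$ arcs that lie on some closed walk of cost at most $B$. For $A\subseteq\mathcal P$, let $E(A)$ be the union of the arc sets of these paths. Let $\mathcal Y$ be the set of $y\in[0,1]^{\mathcal P}$ for which some circulation $x$ satisfies
$$
c\cdot x\le2B,\qquad x(\delta^+(U))\ge1\ \text{ for all cuts }U,\qquad\sum_{P\ni e}y_P\le x_e\ \text{ for all }e\in E. \tag{7}
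$$
This polytope is down-closed. For fixed $\ell$, it admits polynomial-time linear optimization by minimum-cut separation. It contains the unit vector of each $P$, as we see by letting $x$ be a feasible tour plus a closed walk of cost at most $B$ that contains $P$.

**Theorem V.1.** *Let $g$ be a reward on $\mathcal P$, let $y\in\mathcal Y$, and let $\alpha\in(0,1]$. Draw $R\sim y$. Let $N\subseteq R$ be determined by $R$, with $\Pr[P\in N]\le\alpha y_P$ for all $P$. Given $R$ and $N$, a randomized polynomial-time algorithm finds $A\subseteq R\setminus N$ and an integral circulation containing $E(A)$. The circulation costs at most $10^7B/\alpha$, and*
$$
\mathbb E\,g(A)\ge(1-5\sqrt\alpha)\,\hat g(y).
$$

*Proof.* Order $R$ uniformly at random and compute the marginal values $w_P$. For each $P\in R\setminus N$, add to $G$ an extra arc from the first to the last vertex of $P$, with capacity $1$ and cost $c(P)$. The original arcs have unlimited capacity. If a circulation sends $z_P$ along the extra arc of $P$, define its *loss* to be $\sum_{P\in R}w_P(1-z_P)$, where $z_P=0$ for $P\in N$.

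Put $B'=5\cdot10^6B/\alpha$. By linear programming, find the least loss $\lambda$ of a circulation of cost at most $B'$. If $\lambda>0$, find an integral circulation that minimizes $\text{loss}/\lambda+\text{cost}/B'$. The minimum is at most $2$. If $\lambda=0$, find a cheapest integral circulation with $z_P=1$ whenever $w_P>0$. In either case the loss is at most $2\lambda$ and the cost is at most $2B'$. Let $A=\{P:z_P=1\}$, and replace the extra arcs by their paths. By (1),
$$
g(A)\ge g(R)-2\lambda. \tag{8}
$$

It remains to bound $\mathbb E\,\lambda$. Let $x$ satisfy (7). A path whose ends are separated by $U$ has an arc in $\delta(U)$. Thus Theorem IV.1, with $\varepsilon=\alpha$, applies to the pairs of ends of the paths. Remove $N$ from the resulting selection, and replace the selection by $\emptyset$ if $\sum_{P\in R}c(P)>3B/\alpha$. Call the outcome $S$. Given that any particular path is sampled, this sum has expectation at most $B+2B$. By Markov's inequality and a union bound, $S$ has rejection rate $3\alpha$.

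Write $K=10^6/\alpha$. At most $Kx(\delta(U))=2Kx(\delta^+(U))$ extra arcs of $S$ enter any cut $U$. By Lemma II.1, some circulation sends exactly one unit on each extra arc of $S$, nothing on the other extra arcs, and at most $2Kx_e$ on each original arc $e$. Its cost is at most $3B/\alpha+4KB\le B'$. Hence $\lambda\le\sum_{P\in R\setminus S}w_P$. Lemma II.4 gives $\mathbb E\,\lambda\le\sqrt{6\alpha}\,\hat g(y)$, and (8) completes the proof. ∎

### B. Connecting the Paths

**Lemma V.2.** *Let $L$ be the arc set of a collection of vertex-disjoint paths, and let $Z$ be an integral circulation containing $L$. One can find a tour $H\supseteq L$ with $c(H)\le c(Z)+14.9\tau$ in time polynomial in the input size and $|Z|$.*

*Proof.* In $Z$, replace one copy of each maximal path of $L$ by a single arc with the same ends and cost. Add the closed walk of Lemma II.2. The resulting multigraph is connected and Eulerian. Take an Euler tour and expand the replaced paths. This gives a closed walk through all vertices that traverses each path of $L$ without interruption. Retain these traversals and one visit to each remaining vertex, and skip all other visits. By the triangle inequality, the cost does not increase. ∎

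### C. The Tour Algorithm

The algorithm repeatedly inserts a sparse random collection of short paths and deletes the arcs that they touch. It is a batched local search in the spirit of [5], [6]. The number of batches depends only on $\varepsilon$, so we can pay for a new circulation in each one.

As in [22], write $f=f_0+f_1$, where $f_0(L)=(1-\kappa)\sum_{e\in L}f(\{e\})$. The definition of curvature makes $f_1$ a reward. Subadditivity gives $f_1(L)\le\kappa f(L)$.

Fix an integer $\ell\ge8$, and set $\sigma=\ell^{-3}$ and $\alpha=2\ell^{-2}$. Instances with $n<\ell$ are solved by enumeration. Let $\mathcal Y'$ consist of those $y\in\mathcal Y$ with $\sum_{P\ni v}y_P\le1$ for every vertex $v$. This polytope also meets the hypotheses of Lemma II.3.

**Algorithm 1.** Start with $L=Z=\emptyset$, and repeat steps 1–4 a total of $\ell^4$ times.

1. Define the reward $g(A)=f_0(E(A))+f_1(L\cup E(A))-f_1(L)$ on $\mathcal P$. Find $y\in\sigma\mathcal Y'$ by Lemma II.3.
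2. Draw $R\sim y$. Let $N$ consist of the sampled paths that share a vertex with another sampled path.
3. Apply Theorem V.1 to obtain $A\subseteq R\setminus N$, and add its circulation to $Z$.
4. Delete from $L$ every arc with an end on a path of $A$. Then add $E(A)$ to $L$.

Finally, apply Lemma V.2 to $L$ and $Z$.

**Theorem V.3.** *Fix $\varepsilon\in(0,1)$. For a suitable $\ell=O(1/\varepsilon)$, Algorithm 1 runs in polynomial time on every instance of Section III. It returns a tour $H$ with*
$$
c(H)=O(\varepsilon^{-6})\,B\quad\text{always},\qquad\mathbb E\,f(H)\ge\Bigl(\frac1{2+\kappa}-\varepsilon\Bigr)\mathrm{OPT}.
$$

*Proof.* A path has at most $\ell+1$ vertices, so $\Pr[P\in N]\le(\ell+1)\sigma y_P\le\alpha y_P$. Thus Theorem V.1 applies. The set $L$ always consists of vertex-disjoint paths and is contained in $Z$. The final cost is at most $\ell^4\cdot10^7B/\alpha+14.9\tau=O(\ell^6)B$. Since $|\mathcal P|=O(n^{\ell+1})$, the running time is polynomial.

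Condition on the set $L$ at the start of an iteration, and let $O$ be an optimal tour for (2). Deleting $\lceil n/(\ell+1)\rceil$ suitably spaced arcs splits $O$ into vertex-disjoint paths with at most $\ell$ arcs each. The nontrivial paths define a point of $\mathcal Y'$, with $x=\mathbf 1_O$. If the deleted positions are rotated at random, each arc is deleted with probability at most $2/\ell$. By (1), some such collection $A^*$ satisfies
$$
g(A^*)\ge\bigl(1-\tfrac2\ell\bigr)\bigl(f_0(O)+f_1(L\cup O)-f_1(L)\bigr)\ge\bigl(1-\tfrac2\ell\bigr)\bigl(\mathrm{OPT}-\kappa f(L)\bigr).
$$
Lemma II.3 and Theorem V.1 now give
$$
\mathbb E\,g(A)\ge\gamma\sigma\bigl(\mathrm{OPT}-\kappa f(L)\bigr),\qquad\gamma=(1-\sigma)\bigl(1-\tfrac2\ell\bigr)(1-5\sqrt\alpha)=1-O(1/\ell).
$$

Let $L'$ be what remains of $L$ after the deletions in step 4. A given vertex lies on a sampled path with probability at most $\sigma$. Each arc of $L$ is therefore deleted with probability at most $2\sigma$, and (1) gives $\mathbb E\,f(L')\ge(1-2\sigma)f(L)$. The sets $L'$ and $E(A)$ are disjoint, and $L'\subseteq L$. Additivity of $f_0$ and monotone submodularity of $f_1$ yield
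$$
f(L'\cup E(A))\ge f(L')+g(A).
$$

Let $v_j$ be the expected reward of $L$ after $j$ iterations. Since $0<\gamma\le1$,
$$
v_{j+1}\ge\bigl(1-(2+\kappa)\sigma\bigr)v_j+\gamma\sigma\,\mathrm{OPT},\qquad v_0=0 .
$$
After $\ell^4=\ell/\sigma$ iterations, the expected reward is at least $\gamma(1-e^{-2\ell})\,\mathrm{OPT}/(2+\kappa)$. The result follows because $H\supseteq L$. ∎

*Remark V.4.* The theorem also holds if the reward is defined on undirected edges, as in the main setting of [1], while the costs remain asymmetric. Evaluate $f_1$ on the underlying edges and extend $f_0$ additively to arcs. Then $f=f_0+f_1$ on every arc set without a 2-cycle, and the proof uses this identity only on such sets.

## VI. Extension to Closed Walks

A robot may be allowed to revisit vertices. In this section $G$ is any strongly connected digraph with nonnegative costs. A *patrol* is a closed walk through all vertices. Its cost counts arcs with multiplicity, and its reward is $f$ of the set of arcs that it uses. Let $\mathrm{OPT}_{\mathrm w}$ be the best reward of a patrol of cost at most $B$, assuming that one exists.

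**Theorem VI.1.** *For every fixed $\varepsilon\in(0,\frac12]$, a randomized polynomial-time algorithm finds a patrol of cost $O(\log\frac1\varepsilon)B$ and expected reward at least $(1-\varepsilon)\mathrm{OPT}_{\mathrm w}$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm attains this reward with cost always at most $\gamma B$, for any constant $\gamma<\ln\frac1\varepsilon$.*

*Proof.* Section V-A uses neither completeness of $G$ nor the triangle inequality. We apply it with $\ell=1$ and with a feasible patrol in place of a feasible tour. The arc set of an optimal patrol is a point of $\mathcal Y$, with $x$ its multiplicity vector.

Let $L$ be the set of arcs collected so far, initially empty, and put $g(A)=f(L\cup A)-f(L)$. Apply Lemma II.3 with $\sigma=\frac12$, and then Theorem V.1 with $\alpha=\frac1{100}$ and $N=\emptyset$. This gives a circulation of cost $O(B)$ with expected gain at least $\frac18(\mathrm{OPT}_{\mathrm w}-f(L))$. After $\lceil8\ln\frac1\varepsilon\rceil$ repetitions, the expected reward is at least $(1-\varepsilon)\mathrm{OPT}_{\mathrm w}$. Add the walk of Lemma II.2 and take an Euler tour.

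For the lower bound, take a set cover instance with $m$ elements and guess its optimum $k$. For each set, create an arc of cost $1$ between two new vertices. Join every vertex to a common root by arcs of cost $0$ in both directions. Let $f$ count the elements covered by the chosen unit-cost arcs, and let $B=k$.

Run the supposed algorithm repeatedly on the elements that remain uncovered. Each run multiplies their expected number by at most $\varepsilon$. After $j=\lceil\ln(2m)/\ln\frac1\varepsilon\rceil$ runs, with probability at least $\frac12$, we have a cover by at most $\gamma jk$ sets. Approximating set cover within $(1-\zeta)\ln m$ is NP-hard for every $\zeta>0$ [23], and the claim follows. ∎

## VII. Trading Reward for Cost

We return to the setting of Section III. Giving up a constant factor in reward removes the large constant from the cost.

**Theorem VII.1.** *For every $\eta\in(0,1]$, a randomized polynomial-time algorithm finds a tour $H$ with*
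$$
c(H)\le15.9\,\tau+\eta B,\qquad\mathbb E\,f(H)=\Omega(\eta)\,\mathrm{OPT}.
$$
*In particular, if $B\ge16\tau$, then problem (2) has a randomized constant-factor approximation that respects the budget.*

*Proof.* Theorem V.3 with $\varepsilon=\frac16$ gives a tour $H'$ with $c(H')\le K_0B$ and $\mathbb E\,f(H')\ge\mathrm{OPT}/6$, where $K_0$ is an absolute constant. If $c(H')\le\eta B$, return $H'$.

Otherwise, go once around $H'$, alternately taking a longest (possibly empty) path of cost at most $\eta B$ and a single arc. Each complete pair of pieces costs more than $\eta B$, so there are at most $2K_0/\eta+1$ pieces. By subadditivity, the best piece $P$ has $f(P)\ge f(H')/(2K_0/\eta+1)$.

The triangle inequality gives $c(u,v)+c(v,u)\le\tau$ for all $u\ne v$. Closing $P$ with one arc therefore produces a cycle of cost at most $\tau+\eta B$, for either kind of piece. Apply Lemma V.2 to $P$ and this cycle. For the last statement, take $\eta=1/160$. ∎

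The weighted objective of [1] becomes $f-c$ after rescaling. For this objective, the loss can be measured against the cost of the comparison tour rather than $n$ times the largest arc cost.

**Corollary VII.2.** *Let $G$, $f$ and $c$ be as in Section III, and fix $\varepsilon\in(0,\frac13)$. A randomized polynomial-time algorithm finds a tour $H$ such that, for every tour $H^*$,*
$$
\mathbb E[f(H)-c(H)]\ge\Bigl(\frac1{2+\kappa}-\varepsilon\Bigr)f(H^*)-O(\varepsilon^{-6})\,c(H^*).
$$

*Proof.* Let $B_0\in[\tau,14.9\tau]$ be the cost found by Lemma II.2. If $B_0=0$, then all costs vanish and Theorem V.3 applies with any budget. Otherwise, run Algorithm 1 for $B=B_0,2B_0,4B_0,\dots$, ending with the first value that is at least $c(E)$, and return the tour that maximizes $f-c$. One of these budgets satisfies $c(H^*)\le B\le15\,c(H^*)$, and Theorem V.3 for that run gives the bound. ∎

## VIII. Conclusions and Future Directions

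We showed that, under the directed triangle inequality, the cost and the monotone submodular reward of a tour can be approximated simultaneously within constant factors. The reward factor is $\frac1{2+\kappa}-\varepsilon$ for tours and $1-\varepsilon$ for closed walks through all vertices. Both results follow from the fact that an independent sample from a fractionally connected graph becomes thin after a small fraction of it is removed.

Several questions remain. The first is how far the threshold $B\ge16\tau$ can be lowered when a cheapest tour is supplied with the input. The second is whether the selection of Theorem IV.1 can be computed in polynomial time, and whether its factor $1/\varepsilon$ can be made logarithmic. A third is whether similar guarantees hold for several robots, each with its own budget.

## References

[1] S. T. Jawaid and S. L. Smith, "The maximum traveling salesman problem with submodular rewards," arXiv:1209.3759, 2012.

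[2] A. Asadpour, M. X. Goemans, A. Mądry, S. Oveis Gharan, and A. Saberi, "An O(log n/log log n)-approximation algorithm for the asymmetric traveling salesman problem," *Oper. Res.*, vol. 65, 2017.

[3] O. Svensson, J. Tarnawski, and L. A. Végh, "A constant-factor approximation algorithm for the asymmetric traveling salesman problem," *J. ACM*, vol. 67, 2020.

[4] J. Vygen, "Better approximation guarantee for asymmetric TSP," arXiv:2603.14334, 2026.

[5] M. Feldman, J. Naor, R. Schwartz, and J. Ward, "Improved approximations for k-exchange systems," in *ESA*, 2011.

[6] J. Lee, M. Sviridenko, and J. Vondrák, "Submodular maximization over multiple matroids via generalized exchange properties," *Math. Oper. Res.*, vol. 35, 2010.

[7] C. Chekuri and M. Pál, "A recursive greedy algorithm for walks in directed graphs," in *FOCS*, 2005.

[8] A. Belgi and Z. Nutov, "Group Steiner tree and directed submodular orienteering," arXiv:2612.31745, 2026.

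[9] E. Halperin and R. Krauthgamer, "Polylogarithmic inapproximability," in *STOC*, 2003.

[10] N. Anari and S. Oveis Gharan, "Effective-resistance-reducing flows, spectrally thin trees, and asymmetric TSP," in *FOCS*, 2015.

[11] OpenAI, "The strong thin tree conjecture," preprint, github.com/openai/math, 2026.

[12] J. Blauth and R. Zenklusen, "A framework for cost-preserving rounding with applications to laminar thin trees," arXiv:2611.18399, 2026.

[13] C. Chekuri, J. Vondrák, and R. Zenklusen, "Submodular function maximization via the multilinear relaxation and contention resolution schemes," *SIAM J. Comput.*, vol. 43, 2014.

[14] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák, "Maximizing a monotone submodular function subject to a matroid constraint," *SIAM J. Comput.*, vol. 40, 2011.

[15] M. Feldman, J. Naor, and R. Schwartz, "A unified continuous greedy algorithm for submodular maximization," in *FOCS*, 2011.

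[16] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003, ch. 11–12.

[17] P. W. Jones, "Rectifiable sets and the traveling salesman problem," *Invent. Math.*, vol. 102, 1990.

[18] H. Le and S. Solomon, "A unified framework for light spanners," in *STOC*, 2023.

[19] J. Batson, D. A. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, vol. 41, 2012.

[20] M. B. Cohen, C. Musco, and J. Pachocki, "Online row sampling," in *APPROX/RANDOM*, 2016.

[21] H. Räcke, "Optimal hierarchical decompositions for congestion minimization in networks," in *STOC*, 2008.

[22] M. Sviridenko, J. Vondrák, and J. Ward, "Optimal approximation for submodular and supermodular optimization with bounded curvature," *Math. Oper. Res.*, vol. 42, 2017.

[23] I. Dinur and D. Steurer, "Analytical approach to parallel repetition," in *STOC*, 2014.

[24] C. H. Papadimitriou and M. Yannakakis, "The traveling salesman problem with distances one and two," *Math. Oper. Res.*, vol. 18, 1993.
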